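# Curve Collapse for Adaptive Conformal Inference Under Delayed Feedback: An Invariance Principle and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Conformal Inference (ACI) adjusts its nominal level using past coverage errors, which a $\tau$-step forecaster sees only after $\tau$ steps. El Halabi and Brandt found in simulations that tuned interval scores sometimes collapse onto one curve in $r=\tau/L$, where $L$ is the memory of the residuals. We prove a limit theorem behind this observation. Suppose the residuals are stationary and are built from i.i.d. noise and a slow component that converges, on the time scale $L$, to a mixing process. Under integrability and regularity conditions, and with levels clipped for scoring, the interval score of delayed ACI with a rolling window of length $R$ converges to a function of the step size $\gamma$, the ratio $r$, and a second ratio $R/L$. The convergence is uniform over all $\gamma\le1$ large enough to equilibrate during the run, so it survives tuning. It needs no Markov property and no mixing rate. For long windows, smooth symmetric marginals and exponentially decaying maximal correlation, small steps can help only if $r\le\log3$, a sharp constant, and no $\gamma\le1$ helps beyond a finite ratio. We also show why $r$ alone is insufficient for symmetric mean switching and for GARCH(1,1) with a fixed ARCH coefficient.

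## 1 Introduction

Conformal prediction turns point forecasts into intervals that are valid under exchangeability. ACI (Gibbs and Candès, 2021) retains long-run coverage on arbitrary sequences by moving the nominal level after each outcome. Every positive step size has this guarantee, so the practical choice depends on efficiency.

El Halabi and Brandt (2026) study efficiency when feedback is delayed. They tune the step size and plot the resulting interval score against the delay-to-memory ratio $r=\tau/L$. This removes 79% of the scatter between persistence levels for AR(1) residuals, 46% for GARCH(1,1), and only 9% for Markov mean switching. For AR(1), the benefit of adaptation disappears around $r\approx1$.

We ask when such a collapse must occur and what can prevent it. Three difficulties arise. The update is discontinuous, the rolling window makes its input non-Markovian, and tuning admits arbitrarily small steps, for which the algorithm remembers arbitrarily far back.

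**Related work:** Coverage under delay is treated by Szabadváry (2024), Wang and Hyndman (2024), Ding et al. (2025), and El Halabi and Brandt (2026). The marginal bound in the last paper, like that of Gibbs and Candès, assumes that the level process is stationary.

The closest efficiency analysis is by Zaffran et al. (2022). For rational target levels and exact quantiles, they obtain a stationary regime under exchangeable and AR(1) residuals. They expand the interval length in the first case and study the second numerically. Opoku and Banahene (2026) analyze periodically alternating regimes through an averaged recursion. Related questions include the cost of long-run coverage on i.i.d. data (Gui et al., 2026), window selection (Halkiewicz, 2026), and the bias of quantile gradient descent under dependence (Li et al., 2026). To our knowledge, the collapse has not been proved before.

Several of our tools are classical. We use the monotone backward construction of Loynes (1962), the link between bounded discrepancy and eigenvalues (Halász, 1976), and disjointness of weakly mixing systems from rotations (Furstenberg, 1967). The small-step expansion uses the freezing technique of stochastic approximation (Benveniste et al., 1990). Our constant $\log3$ corresponds to the correlation threshold $1/3$ that Cox (1961) found for linear exponential smoothing. The two GARCH limits are due to Nelson (1990a,b).

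**Contributions:**

1. **A stability theory for ACI:** For every weakly mixing input and every step size, ACI reaches a stationary regime that is unique up to a lattice offset (Theorem 1). Near such an input, and under regularity conditions, the short-block statistics of an individual sequence determine its score for all equilibrating step sizes at once (Theorem 2).

2. **A proof of curve collapse:** For residuals with a regular slow limit, the score converges uniformly to a master surface in $(\gamma,\tau/L,R/L)$ (Theorem 3). Under a conditional density bound, we also control the window effect at finite $L$ (Proposition 1).

3. **The transition and the obstructions:** For long windows, under symmetry and correlation assumptions, Theorem 4 determines when small steps help and rules out all steps $\gamma\le1$ at large $r$. Proposition 2 and Theorem 5 identify what $r$ misses for GARCH and for mean switching.

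## 2 Forecasting Setup

Fix $\alpha\in(0,1)$ and let $S_t$ be the signed residuals. The interval for time $t$ uses the empirical law $\mu_t$ of $S_{t-\tau-R+1},\dots,S_{t-\tau}$. For $a\in(0,1]$, define $I(a,\mu)=[l,u]$ by
$$l=\inf\{s:\mu(-\infty,s]\ge a/2\},\qquad u=\sup\{s:\mu[s,\infty)\ge a/2\}.$$
This is the interval of El Halabi and Brandt, apart from the choice of upper order statistic when $Ra/2$ is an integer. The set is $\mathbb R$ for $a\le0$ and is empty for $a>1$. Level $a$ misses exactly when $U_t<a$, where
$$U_t=\min\{1,\ 2\mu_t(-\infty,S_t],\ 2\mu_t[S_t,\infty)\}.$$
Delayed ACI ($\tau$-DACI) starts from $\alpha_1=\dots=\alpha_\tau=\alpha$ and sets
$$\alpha_{t+\tau}=\alpha_t+\gamma\big(\alpha-\mathbf 1\{U_t<\alpha_t\}\big).$$

The interval score of $[l,u]$ at $s$ is $u-l+\frac2\alpha(l-s)_++\frac2\alpha(s-u)_+$. It is infinite for $\mathbb R$, so a convention is needed. Fix $a_{\min}\in(0,\alpha)$, and let $\ell(a,\mu,s)$ be the score of the interval at level $a$ clipped to $[a_{\min},1]$. The update itself is not clipped. By Markov's inequality,
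$$0\le\ell(a,\mu,s)\le C\Big(|s|+\int|x|\,d\mu\Big).\tag{1}$$
We study the average score
$$\mathrm{IS}_T(\gamma)=\frac1T\sum_{t=1}^T\ell(\alpha_t,\mu_t,S_t).$$

## 3 Long-Run Behavior of $\tau$-DACI

### 3.1 A Continuous Form of the Update

As El Halabi and Brandt observe, each residue class of times modulo $\tau$, called a phase, runs ordinary ACI. Indexing one phase by $n$ gives
$$a_{n+1}=a_n+\gamma(\alpha-e_n),\qquad e_n=\mathbf 1\{U_n<a_n\}.\tag{2}$$
We compare (2) with the *limiter*
$$b_{n+1}=\operatorname{median}\{b_n-\gamma(1-\alpha),\ U_n,\ b_n+\gamma\alpha\},\tag{3}$$
which follows $U_n$ at bounded speed. It is the implicit update for the pinball loss, in the sense of Kulis and Bartlett (2010). Call $(b-\gamma(1-\alpha),\,b+\gamma\alpha]$ the *band* of $b$.

**Lemma 1.** *If $a_n$ lies in the band of $b_n$, then $a_{n+1}$ lies in the band of $b_{n+1}$. Hence, when $a_1=b_1=\alpha$, the level $a_n$ is the unique point of $\alpha+\gamma((n-1)\alpha+\mathbb Z)$ in the band of $b_n$.*

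Thus ACI is exactly a rounding of a recursion that is continuous and monotone.

### 3.2 The Stationary Regime

A stationary process is *weakly mixing* if its shift has no nonconstant eigenfunction. Every mixing process qualifies. The property passes from the residuals to the ranks in each phase.

**Theorem 1.** *Let $(U_n)_{n\in\mathbb Z}$ be stationary, ergodic and $[0,1]$-valued. Suppose $e^{2\pi i\alpha}$ is not an eigenvalue of its shift, as holds under weak mixing. For every $\gamma>0$, recursion (3) has an almost surely unique $[0,1]$-valued solution indexed by $\mathbb Z$. This solution is stationary, and $b_n$ is a function of $(U_k)_{k<n}$. Almost surely, all solutions started in $[0,1]$ at time $1$ equal it after finitely many steps.*

Let $\theta$ be independent of the data and uniform on the closed subgroup $\mathbb G\subset\mathbb R/\mathbb Z$ generated by $\alpha$. By Lemma 1, the point of $\alpha+\gamma(\theta+n\alpha+\mathbb Z)$ in the band of $b_n$ is a stationary solution of (2). We call it the *stationary level*.

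The eigenvalue condition cannot be dropped. Let $U_n=0$ when the fractional part of $\theta+n\alpha$ is at least $1-\alpha$, and let $U_n=1$ otherwise. All runs started in $[\gamma,1-\gamma]$ then make the same errors and never merge.

### 3.3 Block Statistics Determine the Score

Let $(U_n,W_n)$ be stationary and weakly mixing, with marks $W_n$ in a Polish space. In our application $W=(\mu,S)$. We assume two conditions.

- The $\alpha$-quantile $a^*$ of $U_0$ is unique: $\mathbb P(U_0\le a)<\alpha$ for $a<a^*$, and $\mathbb P(U_0<a)>\alpha$ for $a>a^*$.
- The loss $\ell$ is measurable and, for almost every value $w$ of $W_0$, continuous at $(a,w)$ for every $a$.

Write $\Phi(\gamma)=\mathbb E\,\ell(a_0,W_0)$, where $a_0$ is the stationary level. For inputs of length $N_j$, let $\widehat\Phi_j(\gamma)$ be the average loss of (2) started at $\alpha$. Choose $\gamma_j\in(0,1]$ with $\gamma_jN_j\to\infty$, and set
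$$\mathcal E_j=\sup_{\gamma_j\le\gamma\le1}\big|\widehat\Phi_j(\gamma)-\Phi(\gamma)\big|.$$

**Theorem 2.**

*(a) Let $\ell$ be bounded and the inputs deterministic. Suppose that, for each $k$, the empirical law of their blocks of length $k$ converges weakly to the law of $(U_n,W_n)_{n=1}^k$. Suppose also that the empirical distribution function of their ranks converges uniformly to that of $U_0$. Then $\mathcal E_j\to0$.*

*(b) Let the inputs be stationary processes $(U^j,W^j)$ converging to $(U,W)$ in finite-dimensional distributions. Suppose the distribution functions of $U_0^j$ converge uniformly, and $|\ell(a,w)|\le B(w)$, where $B(W_0)$ and the $B(W_0^j)$ are uniformly integrable. Then $\mathbb E\,\mathcal E_j\to0$.*

*In both cases, $\Phi(\gamma)\to\mathbb E\,\ell(a^*,W_0)$ as $\gamma\to0$.*

Only the limit has to be weakly mixing. The inputs in (b) need not even be ergodic.

## 4 The Delay-to-Memory Collapse

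### 4.1 The Master Surface

**Problem setup:** Consider residuals $S_t^L=h(Y_t^L,\eta_t)$, where $h:\mathbb R^p\times\mathbb R\to\mathbb R$ is continuous.

**(A) Slow limit.** The process $(Y_t^L,\eta_t)$ is stationary, the $\eta_t$ are i.i.d. with a fixed law, and the $S_0^L$ are uniformly integrable. There is a stationary, measurable, mixing process $(Y(s))_{s\in\mathbb R}$ such that
$$(Y^L_{t_1},\dots,Y^L_{t_k})\Rightarrow(Y(s_1),\dots,Y(s_k))\qquad\text{whenever }t_i/L\to s_i .$$

We do not assume that $Y^L$ and $\eta$ are independent. Let $F_y$ be the law of $h(y,\eta_0)$, and let $F=\mathbb EF_{Y(0)}$. We use the same symbol for a law and its distribution function. For $r\in(0,\infty)$ and $\rho\in(0,\infty]$, the limiting phase is
$$S_n=h(Y(nr),\eta_n),\qquad\mu_n=\frac1\rho\int_{(n-1)r-\rho}^{(n-1)r}F_{Y(s)}\,ds.\tag{4}$$
Here $(\eta_n)$ is independent of $Y$, and $\mu_n=F$ when $\rho=\infty$. Let $U_n$ be the corresponding ranks.

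**(B) Regularity.** Almost surely, $\mu_0$ has no atoms and its support is an interval. The distribution function of $U_0$, restricted to $[0,1]$, is continuous and strictly increasing. If $U_0$ has an atom at $0$, then $\mathbb P(U_0^L=0)\to\mathbb P(U_0=0)$.

Condition (B) holds whenever every $F_y$ has a positive density on $\mathbb R$. Let $\Phi(\gamma,r,\rho)$ be the stationary score for input (4), and set $\Phi^*(r,\rho)=\inf_{0<\gamma\le1}\Phi(\gamma,r,\rho)$.

**Theorem 3 (main result).** *Assume (A) and (B). Let $L\to\infty$ with $\tau/L\to r$ and $R/L\to\rho$. If $\gamma_L\to0$ and $\gamma_LT/\tau\to\infty$, then*
$$\boxed{\ \mathbb E\sup_{\gamma_L\le\gamma\le1}\big|\mathrm{IS}_T(\gamma)-\Phi(\gamma,r,\rho)\big|\longrightarrow0.\ }$$
*In particular, the score tuned over $[\gamma_L,1]$ converges to $\Phi^*(r,\rho)$ in mean.*

The supremum is inside the expectation, so the theorem covers any data-dependent choice of step size in this range. A step size tuned on one path is therefore asymptotically optimal for every family with the same slow limit and the same two ratios.

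### 4.2 A Finite-Window Bound

For a fixed process and delay, let $\Phi_R(\gamma)$ be the stationary score with the rolling window. Let $\Phi_\infty(\gamma)$ be the stationary score when $\mu_t$ is replaced by the marginal law $F$. Write $D$ for the Kolmogorov distance between $\mu_0$ and $F$.

**Proposition 1.** *Let the residuals be stationary and weakly mixing, with finite variance and a positive continuous marginal density. Suppose the law of $S_t$ given $(S_s)_{s\le t-\tau}$ has a density in $[1/\kappa,\kappa]$ with respect to $F$. Then*
$$\sup_{0<\gamma\le1}|\Phi_R(\gamma)-\Phi_\infty(\gamma)|\le C\kappa^2(\mathbb ED^2)^{1/2},$$
*where $C$ depends only on $F$, $\alpha$ and $a_{\min}$.*

### 4.3 When Adaptation Stops Helping

Take $\rho=\infty$. Let $\Phi_0$ be the expected score of the fixed interval $I(\alpha,F)$, and let $u_\alpha$ be its upper endpoint. With $e_n^\circ=\mathbf 1\{U_n<\alpha\}$, define
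$$\Gamma(r)=\sum_{k\ge1}\operatorname{Corr}(e_0^\circ,e_k^\circ).$$

**Theorem 4.** *Suppose $F$ is symmetric about some point and has a positive $C^1$ density $f$. Suppose the maximal correlation between $(Y(s'))_{s'\le0}$ and $Y(s)$ is at most $e^{-s}$ for all $s>0$.*

*(a) For $r\ge r_1>0$ and $0<\gamma\le1$,*
$$\Phi(\gamma,r,\infty)=\Phi_0+\frac{(1-\alpha)(1-2\Gamma(r))}{4f(u_\alpha)}\,\gamma+O\big(\gamma^{3/2}\log(e/\gamma)\big),\tag{5}$$
*with a constant depending only on $F,\alpha,a_{\min},r_1$.*

*(b) If $r>\log3$, all sufficiently small steps increase the score. No smaller constant works for all such $Y$.*

*(c) There are $r_0<\infty$ and $c>0$, depending only on $F,\alpha,a_{\min}$, such that $\Phi(\gamma,r,\infty)\ge\Phi_0+c\gamma$ for all $r\ge r_0$ and all $\gamma\in(0,1]$.*

Beyond $r_0$, all such processes with marginal $F$ therefore have exactly the same tuned score, namely $\Phi_0$.

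## 5 The Master Surface Across Residual Regimes

### 5.1 AR(1): one surface for all innovation laws

Let $S_{t+1}=\varphi S_t+\sqrt{1-\varphi^2}\,\xi_{t+1}$ with $\varphi=e^{-1/L}$, where the $\xi_t$ are i.i.d. from any fixed law with mean zero and variance one. Conditions (A) and (B) hold with $Y$ the Ornstein–Uhlenbeck process (Appendix B.2). All these innovation laws thus share one master surface.

Theorem 4 applies, and the Hermite expansion gives
$$\Gamma(r)=\sum_{j=2,4,\dots}\frac{4f(u_\alpha)^2\,\mathrm{He}_{j-1}(u_\alpha)^2}{\alpha(1-\alpha)\,j!\,(e^{jr}-1)}.$$
For $\alpha=0.1$, the slope in (5) changes sign between $r=0.41$ and $r=0.42$. For independent Gaussian residuals the slope is about $2.18$. The first-order loss at $\gamma=0.128$ is then $0.28$, which agrees with the rise from $4.15$ to $4.43$ reported by El Halabi and Brandt.

### 5.2 GARCH(1,1): two ways to increase persistence

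Let $S_t=\sigma_t\eta_t$ with standard Gaussian $\eta_t$, where
$$\sigma_{t+1}^2=\omega+(\alpha_G\eta_t^2+\beta_G)\sigma_t^2,\qquad\alpha_G+\beta_G=1-\omega=e^{-1/L}.$$

**Proposition 2.** *Take the limits in Theorem 3.*

*(a) If $\alpha_G^2L\to\nu\in(0,\infty)$, then (A) and (B) hold, with a slow limit determined by $\nu$.*

*(b) If $\alpha_G\in(0,1)$ is fixed, then $\sqrt L\,\mathrm{IS}_T(\gamma)$ converges, in the sense of Theorem 3, to a bounded function of $\gamma$ that depends on neither $r$ nor $\rho$.*

The experiments of El Halabi and Brandt fix $\alpha_G=0.1$. Along that family the score tends to zero, and even the rescaled score loses all dependence on $r$. A slow limit is obtained by holding $\alpha_G^2L$ fixed instead.

### 5.3 Markov switching: the window-to-memory ratio

Consider the symmetric two-state chain with second eigenvalue $e^{-1/L}$ and Gaussian emissions. It is a continuous-time chain sampled at spacing $1/L$, so (A) and (B) hold. Moreover, $\Phi_\infty(\gamma)=\Phi(\gamma,\tau/L,\infty)$ exactly.

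Proposition 1 applies with $\kappa=1/(1-e^{-r})$. The Dvoretzky–Kiefer–Wolfowitz inequality within each state, together with the variance of the state frequencies, gives $\mathbb ED^2\le C(1+L)/R$. At fixed $r$, the collapse error is therefore $O(\sqrt{(1+L)/R})$, uniformly in $\gamma\le1$.

For variance switching, $\Gamma(r)=c_*/(e^r-1)$, where $c_*$ is the between-state variance of the miss probability divided by $\alpha(1-\alpha)$. The slope in (5) changes sign at $\log(1+2c_*)$. This is about $0.20$ for standard deviations $1$ and $5$ and $\alpha=0.1$.

For mean switching we can compute the window effect to leading order. Let $F_\pm=\mathcal N(\pm\Delta/2,1)$ with $\Delta>0$, and let $f$ be the density of their equal mixture.

**Theorem 5.** *For symmetric mean switching, $\Phi(\gamma,r,\infty)$ does not depend on $r$, and $\Phi^*(r,\infty)=\Phi_0$. For each fixed $r>0$, as $\rho\to\infty$,*
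$$\Phi^*(r,\rho)=\Phi_0+K\,\frac{1-e^{-r}}{\rho}+O(\rho^{-3/2}),\qquad K=\frac{(F_-(u_\alpha)-F_+(u_\alpha))^2}{\alpha f(u_\alpha)}>0.$$

In this model the delay acts entirely through the window. The leading term equals $K(L/R)(1-e^{-\tau/L})$, which has order $\min(\tau,L)/R$. At fixed $R$ it is not a function of $r$. This is consistent with mean switching showing the weakest collapse in the simulations.

## 6 Conclusion

For residuals with a regular slow limit, the score of delayed ACI collapses onto a surface indexed by delay over memory and window over memory. The convergence is uniform in the step size. The surface accounts for a transition at ratios of order one, and it shows why experiments that fix the window or the ARCH coefficient can depart from a single curve.

Two questions remain open. Theorem 3 gives no general rate of convergence. Also, we have not identified the smallest $r_0$ in Theorem 4(c), so a large step might still help at a ratio where small steps do not.

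## Appendix A: Proofs of the Stability and Collapse Results

### A.1 Lemma 1 and Theorem 1

Call $n$ a *capture* for $b$ if $b_n-\gamma(1-\alpha)<U_n<b_n+\gamma\alpha$.

**Step 1: The band.** Without a capture, $a_n$ and $b_n$ make the same move. At a capture, $b_{n+1}=U_n$ and $|a_n-U_n|<\gamma$. If $a_n>U_n$, then $a_{n+1}-U_n\in(-\gamma(1-\alpha),\gamma\alpha)$. Otherwise $a_{n+1}-U_n\in(-\gamma(1-\alpha),\gamma\alpha]$. This proves Lemma 1.

**Step 2: Extremal solutions.** The map $b_n\mapsto b_{n+1}$ is nondecreasing and 1-Lipschitz, and it preserves $[0,1]$. Start it from $0$ and from $1$ at time $-k$, and let $k\to\infty$. The monotone limits $b^-\le b^+$ are stationary solutions that depend only on past inputs. They enclose every $[0,1]$-valued solution indexed by $\mathbb Z$. Their gap is stationary and nonincreasing, hence constant in time.

**Step 3: Uniqueness.** If $b^-$ almost surely had no captures, its increments would lie in $\{\gamma\alpha,\gamma(\alpha-1)\}$. Then $\exp(2\pi ib_0^-/\gamma)$ would be an eigenfunction with eigenvalue $e^{2\pi i\alpha}$. So captures have positive probability, and by ergodicity they occur infinitely often. At a capture the update map is constant near $b_n^-$, so a positive gap would strictly decrease. Hence $b^-=b^+$.

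**Step 4: Exact merging.** The gap between the runs started from $0$ and $1$ at time $1$ has the same law as the corresponding backward gap. It is monotone, so it tends to zero almost surely. For some $\delta>0$, the stationary solution has infinitely many captures in which both inequalities hold with margin $\delta$. Once the gap is below $\delta$, such a time is a capture for both extreme runs. All runs between them then merge. ∎

### A.2 Theorem 2

All levels lie in $[-1,2]$, by Lemma 1.

**Step 1: Thresholds.** Suppose $V_j\to V$ almost surely in $[0,1]$ and the distribution functions converge uniformly. We claim that
$$\sup_a\mathbb P\big(\mathbf 1\{V_j<a\}\ne\mathbf 1\{V<a\}\big)\to0.\tag{6}$$
It suffices to consider thresholds $c_j\to c$ with all $c_j>c$ or all $c_j\le c$. Up to vanishing probability, both $\{V_j<c_j\}$ and $\{V<c_j\}$ contain $\{V<c\}$ and are contained in $\{V\le c\}$. Both probabilities tend to $\mathbb P(V\le c)$ in the first case and to $\mathbb P(V<c)$ in the second. This proves (6).

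For part (a), it suffices to show $\widehat\Phi_j(g_j)-\Phi(g_j)\to0$ along any subsequence on which $g_j\in[\gamma_j,1]$ converges to some $g$. View the $j$th input from a uniformly random index $n$, padding its ends arbitrarily. Call the shifted input $(U^j,W^j)$, and put $\theta^j=(n-1)\alpha\bmod1$.

**Step 2: The lattice offset.** Any weak limit of $(\theta^j,U^j,W^j)$ is invariant under simultaneous rotation and shift $\mathsf T$. For a nontrivial character $\chi$ of $\mathbb G$ and a bounded function $\psi$ of $(U,W)$,
$$\mathbb E[\chi(\theta)\psi]=\mathbb E\Big[\chi(\theta)\frac1m\sum_{i<m}\chi(\alpha)^i\,\psi\circ\mathsf T^i\Big]\longrightarrow0.$$
The limit follows from the mean ergodic theorem and weak mixing, since $\chi(\alpha)\ne1$. Thus $\theta$ is uniform on $\mathbb G$ and independent of $(U,W)$. By Skorokhod's representation, we may assume $(\theta^j,U^j,W^j)\to(\theta,U,W)$ almost surely.

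**Step 3: The case $g>0$.** Let $O_k$ be the set of step sizes and rank sequences for which the limiters started from $0$ and $1$ at time $-k$ have a common capture before time $0$. This set is open. By Step 4 of Appendix A.1, $\mathbb P((g,U)\in O_k)\to1$ as $k\to\infty$. On this event, $(g_j,U^j)$ and $(g_j,U)$ also belong to $O_k$ for large $j$.

Let $A_k(\gamma,\theta,U)$ be the level at time $0$ when ACI is started at time $-k$ from the point of $\alpha+\gamma(\theta-k\alpha+\mathbb Z)$ in the band of $\alpha$. On $O_k$, every run on this lattice whose limiter lies in $[0,1]$ at time $-k$ has level $A_k$ at time $0$. It therefore remains to show, for fixed $k$, that
$$A_k(g_j,\theta^j,U^j)-A_k(g_j,\theta,U)\to0\quad\text{in probability}.\tag{7}$$

If $\alpha$ is rational, then $\theta^j=\theta$ eventually. Both runs take values in a deterministic finite set whose size is bounded in $j$. By (6), they make identical comparisons with probability tending to one.

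If $\alpha$ is irrational, then $\theta$ is uniform on the circle and independent of $U$. Almost surely, no relevant lattice point equals a rank or an endpoint of the starting band. Hence $A_k$ is continuous at $(g,\theta,U)$.

This proves (7). Continuity and boundedness of $\ell$, with compactness of $[-1,2]$, give the claim after letting $k\to\infty$.

**Step 4: The case $g=0$.** Telescoping $(a_n-a^*)^2$ gives
$$\Big|\frac1{N_j}\sum_{n\le N_j}(a_n-a^*)(e_n-\alpha)\Big|\le\frac2{g_jN_j}+\frac{g_j}2\to0.$$
Adjoin the levels and errors to the shifted input and take any weak limit. It is stationary, and its level $a$ is constant in time. By ergodicity, $a$ is independent of $(U,W)$. The limit also satisfies
$$\mathbf 1\{U_0<a\}\le e_0\le\mathbf 1\{U_0\le a\},\qquad\mathbb E[(a-a^*)(e_0-\alpha)]=0.$$
By uniqueness of the quantile, $\mathbb E[(a-a^*)(e_0-\alpha)\mid a]>0$ whenever $a\ne a^*$. Hence $a=a^*$ almost surely, and $\widehat\Phi_j(g_j)\to\mathbb E\ell(a^*,W_0)$.

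The same argument applies to the stationary levels for any steps tending to zero, with no boundary term. So $\Phi(g_j)$ has the same limit. This proves (a) and the final assertion for bounded losses.

**Step 5: Random inputs.** Truncating $\ell$ and using the envelope reduces (b) to bounded losses. Let $\psi$ be a bounded continuous function of a block, or one of $\mathbf 1\{U_0<c\}$ and $\mathbf 1\{U_0\le c\}$. Let $\bar\psi^j_m$ be its average over $m$ shifts of input $j$. By stationarity,
$$\mathbb E\big|\bar\psi^j_{N_j}-\mathbb E\psi(U,W)\big|\le\mathbb E\big|\bar\psi^j_m-\mathbb E\psi(U,W)\big|+O(m/N_j).$$
Let $j\to\infty$, using (6) for the indicators, and then let $m\to\infty$. The right side tends to zero because the limit is ergodic.

Use a countable convergence-determining family of functions, and let $c$ range over the rationals and the atoms of $U_0$. Every subsequence then has a further subsequence along which the hypotheses of (a) hold almost surely. Bounded convergence completes the proof. ∎

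### A.3 Theorem 3

**Step 1: Slow variation.** Applying (A) with $s_1=s_2$ and a diagonal argument gives
$$\lim_{\epsilon\to0}\limsup_{L\to\infty}\max_{0\le t\le\epsilon L}\mathbb E\min(1,|Y^L_t-Y^L_0|)=0.\tag{8}$$
In particular, $Y$ is continuous in probability.

**Step 2: The target noise decouples.** Let $\psi$ be a bounded Lipschitz function of finitely many values of $Y^L$. Let $\chi$ be a bounded centered function of $\eta_\tau,\dots,\eta_{k\tau}$. Shift both by $1,\dots,m$, with $m$ fixed, and average. By (8), the shifts change $\psi$ by $o(1)$ in mean. For $\tau>m$, the shifts of $\chi$ are independent. Joint stationarity gives $\limsup_L|\mathbb E\psi\chi|\le Cm^{-1/2}$ for every $m$. The target noises are therefore asymptotically independent of the slow component.

**Step 3: The windows converge.** First let $\rho<\infty$, and let $\phi$ be bounded and continuous. Split a window into pieces of length about $\epsilon L$. In the average of $\phi(h(Y^L_t,\eta_t))$, freeze $Y^L$ at the start of each piece. By (8), tightness and uniform continuity on compact sets, the mean error vanishes as $L\to\infty$ and then $\epsilon\to0$.

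The law of large numbers for $\phi(h(y,\eta_t))$ is uniform over compact sets of $y$. We may therefore replace each frozen term by $\int\phi\,dF_y$. What remains is a Riemann sum for (4). Together with Step 2, this gives joint convergence of any finite number of windows and targets.

If $\rho=\infty$, split the window into pieces of length about $mL$. By the finite case and ergodicity of $Y$, the average on each piece is close in mean to $\int\phi\,dF$ when $m$ and then $L$ are large. Hence the window law converges to $F$ in probability.

**Step 4: Conclusion.** The limit (4) is mixing, being a factor of the product of $Y$ and an i.i.d. sequence. The rank is continuous at $(\mu,s)$ when $\mu$ has no atoms. The loss is continuous when $\mu$ has connected support, because quantile functions then converge uniformly on compact subsets of $(0,1)$. Condition (B) gives a unique $\alpha$-quantile and uniform convergence of the rank distribution functions.

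The envelope in (1) is uniformly integrable, since $\int|x|\,d\mu_t$ is an average of the $|S^L_s|$. Theorem 2(b) thus applies to each phase. All phases have the same law, their lengths differ by at most one, and $\mathrm{IS}_T$ is a weighted average of their scores. ∎

### A.4 Proposition 1

Run the two stationary levels with the same $\theta$. Write $(a,U,e)$ for the rolling-window version and $(a',U',e')$ for the version using $F$. Then $U'$ is uniform and $|U-U'|\le2D$. The variables $a,a',D$ are known when the interval is issued.

The gap $|a-a'|$ is a multiple of $\gamma$, and it changes by $\pm\gamma$ exactly when $e\ne e'$. By stationarity, increases and decreases are equally likely. An increase requires $U'<a'\le a\le U$ or $U<a\le a'\le U'$. In either case $|U'-a'|\le2D$. Hence
$$\mathbb P(e\ne e')\le8\kappa\,\mathbb ED.$$
Similarly, $\mathbb P(e\ne\mathbf 1\{U'<a\})\le4\kappa\,\mathbb ED$. With bars denoting clipping to $[0,1]$, the lower density bound gives
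$$\mathbb E|\bar a-\bar a'|\le\kappa\,\mathbb P(\mathbf 1\{U'<a\}\ne e')\le12\kappa^2\,\mathbb ED.$$

On $\{D\le a_{\min}/4\}$, the scored endpoints differ by at most $C(|\bar a-\bar a'|+D)$. The score is Lipschitz in the endpoints. The complementary event contributes at most $C(\mathbb ED^2)^{1/2}$, by (1), Cauchy–Schwarz and Markov's inequality. ∎

## Appendix B: Proofs for the Master Surface

In B.1 and B.3, $a_n$ is the stationary level, $x_n=a_n-\alpha$, $v=\alpha(1-\alpha)$, and $\bar a$ is $a$ clipped to $[0,1]$. Let $\mathcal F_n$ be generated by $\theta$, the path of $Y$ up to time $nr$, and $(\eta_k)_{k\le n}$. Then $a_n$ is $\mathcal F_{n-1}$-measurable. Stationarity gives $\mathbb Ee_n=\alpha$, so $\mathbb E(e_n-\alpha)^2=v$.

### B.1 Theorem 4

**Step 1: The score.** Let $w(s)=1/(\alpha f(F^{-1}(s/2)))$ on $[a_{\min},1]$, and let $w=0$ elsewhere. By symmetry of $F$, the derivative of the score in the level is $w(a)(\mathbf 1\{U<a\}-\alpha)$ almost everywhere. Set $H(a)=\int_\alpha^aw(s)(s-\alpha)\,ds$. Then $H(a)\ge c(a-\alpha)^2$ on $[-1,2]$, and
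$$\Phi-\Phi_0=\mathbb EH(a_0)+\mathbb E\int_\alpha^{a_0}w(s)\big(\mathbf 1\{U_0<s\}-s\big)\,ds.\tag{9}$$

**Step 2: Freezing the level.** Define
$$\delta_k=\sup_{s\in[0,1]}|\mathbb P(U_0<s\mid\mathcal F_{-k})-s|.$$
At each fixed $s$, the difference has $L^2$ norm at most $e^{-rk}$. Monotonicity and a grid of mesh $1/\lceil e^{rk/2}\rceil$ give $\mathbb E\delta_k\le3e^{-rk/2}$.

Put $d=\lceil(4/r)\log(e/\gamma)\rceil$, so that $\mathbb E\delta_d\le\gamma^2$. Let $a'=a_{-d}$, $\zeta=|a'-\alpha|+d\gamma$ and $\epsilon=\mathbb E\zeta$. Then $|a_0-a'|\le d\gamma$ and
$$\mathbb P(e_0\ne e_0^\circ)\le\mathbb P(|U_0-\alpha|\le\zeta)\le2\epsilon+2\gamma^2\le4\epsilon.$$
Since $a_0-a'=\gamma\sum_{k=1}^d(\alpha-e_{-k})$, it follows that
$$\mathbb E[(a_0-a')(e_0^\circ-\alpha)]=-\gamma v\Gamma+O(\gamma d\epsilon).\tag{10}$$

In (9), the integral from $\alpha$ to $a'$ has mean $O(\gamma^2)$. Between $a'$ and $a_0$, the integrand differs from $w(\alpha)(e_0^\circ-\alpha)$ by at most $C(\zeta+\mathbf 1\{|U_0-\alpha|\le\zeta\})$. Therefore
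$$\Phi-\Phi_0=\mathbb EH(a_0)-\gamma w(\alpha)v\Gamma+O(\gamma d\epsilon).\tag{11}$$

**Step 3: A stationary identity.** Let $p$ be Lipschitz, with $p(\alpha)=0$ and $|p'(s)-p'(\alpha)|\le C|s-\alpha|$ almost everywhere. Stationarity of $\int_\alpha^{a_n}p$ gives
$$\mathbb E[p(a_0)(e_0-\alpha)]=\tfrac12\gamma p'(\alpha)v+O(\gamma\epsilon).$$
Put $Z=\mathbf 1\{U_0<a'\}-\bar a'$ and write
$$p(a_0)(e_0-\bar a_0)=p(a')Z+p(a')(e_0-\bar a_0-Z)+(p(a_0)-p(a'))(e_0-\bar a_0).$$
The first term has mean $O(\gamma^2)$. The second is bounded in absolute value by $C|a'-\alpha|(d\gamma+\mathbf 1\{|U_0-a'|\le d\gamma\})$, so its mean is $O(\gamma d\epsilon)$. The mean of the third is $p'(\alpha)$ times (10), up to $O(\gamma d\epsilon)$. Subtracting yields
$$\mathbb E[p(a_0)(\bar a_0-\alpha)]=\gamma p'(\alpha)v\big(\tfrac12+\Gamma\big)+O(\gamma d\epsilon).\tag{12}$$

**Step 4: The expansion.** Taking $p(a)=a-\alpha$ in (12) gives
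$$\|x_0\|_2^2\le C\big(\gamma+\gamma d\|x_0\|_2+\gamma^2d^2\big).$$
Hence $\epsilon=O(\sqrt\gamma)$. Next take $p(a)=H(a)/(\bar a-\alpha)$. This function satisfies the conditions of Step 3 with $p'(\alpha)=w(\alpha)/2$, since $w$ is bounded and is $C^1$ near $\alpha$. Equations (11) and (12) now give (5).

**Step 5: The thresholds.** The correlation assumption gives $\Gamma(r)\le1/(e^r-1)$, which is below $1/2$ for $r>\log3$. Equality holds when $h(y,\eta)=y$ and $Y$ is redrawn from $F$ at the times of a unit-rate Poisson process. This proves (b).

For $r\ge2$, (5) gives $\Phi-\Phi_0\ge c\gamma$ on a fixed interval $(0,\gamma_0]$. For every $\gamma$, we have $|x_0|+|x_1|\ge\gamma\min(\alpha,1-\alpha)$. So (9) gives
$$\Phi-\Phi_0\ge c\gamma^2-C\,\mathbb E\delta_1\ge c\gamma^2-Ce^{-r/2}.$$
For large $r$ this covers $\gamma\in[\gamma_0,1]$, which proves (c). ∎

### B.2 AR(1) and Proposition 2

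**AR(1).** Take $Y^L=S^L$ and $h(y,\eta)=y$. Lindeberg's theorem gives $S^L_0\Rightarrow\mathcal N(0,1)$. Summation by parts and Donsker's theorem then give locally uniform convergence in law to the stationary Ornstein–Uhlenbeck process. Unit variance gives uniform integrability.

Condition (B) is immediate for $\rho=\infty$. For finite $\rho$, the occupation measure $\mu_0$ has connected support by path continuity. It has no atoms by Fubini's theorem, because $\mathbb P(Y(s)=Y(s'))=0$ for $s\ne s'$. Given the window, the target has a positive density, so the rank distribution has the required form. The target almost surely equals neither extreme of the window. The probability that it falls outside the window's range therefore converges, which is the last part of (B).

**GARCH, part (a).** Take $Y^L=\sigma^2$ and $h(y,\eta)=\sqrt{|y|}\,\eta$. With $\xi_t=\log(\alpha_G\eta_t^2+\beta_G)$, the stationary solution is
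$$\sigma_t^2=\omega\sum_{k\ge0}\exp(\xi_{t-1}+\dots+\xi_{t-k}).\tag{13}$$
Taylor expansion gives $L\,\mathbb E\xi_0\to-(1+\nu)$, $L\operatorname{Var}\xi_0\to2\nu$ and $L\,\mathbb E|\xi_0|^3\to0$. The terms of (13) with $k\ge mL$ have total mean at most $e^{-m}$. Donsker's theorem for triangular arrays thus gives the convergence in (A), with
$$Y(s)=\int_0^\infty\exp\big(\sqrt{2\nu}\,(\mathsf B_s-\mathsf B_{s-u})-(1+\nu)u\big)\,du,$$
where $\mathsf B$ is a two-sided Brownian motion. This process is positive, and it is mixing as a factor of Brownian increments. Unit variance gives uniform integrability, and the positive Gaussian emission densities give (B).

**GARCH, part (b).** As $L$ increases, $\sigma_t^2/\omega$ increases to the series $\hat\sigma_t^2$ obtained with $\beta_G=1-\alpha_G$. Strict Jensen gives $q=\mathbb E(\alpha_G\eta_0^2+1-\alpha_G)^{1/2}<1$, so $\mathbb E\hat\sigma_0\le\sum_kq^k<\infty$. Hence $S_t/\sqrt\omega\to\hat\sigma_t\eta_t$ in $L^1$.

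The limit is a fixed stationary function of an i.i.d. sequence, and it can be approximated in $L^1$ by functions of finitely many coordinates. As $\tau,R\to\infty$, the rescaled targets in a phase become independent, and the windows converge to their common law. That law has a positive density. Apply Theorem 2(b) with this i.i.d. limit. Rescaling leaves the levels unchanged and divides the score by $\sqrt\omega$, and $L\omega\to1$. ∎

### B.3 Theorem 5

Let $Y(s)\in\{-1,1\}$, so that $\mathbb E[Y(s+t)\mid Y(s)]=e^{-t}Y(s)$. For $\rho=\infty$, both the rank and the score depend on the residual only through $|S_n|$. Its law is the same in both states, so these inputs are i.i.d. for every $r$. Equations (9) and (5) give the first assertion.

**Step 1: Reduction to two variables.** For finite $\rho$, let $m_n$ be the average of $Y$ over the $n$th window, and put $z_n=m_nY(nr)$. Condition on $\mathcal F_{n-1}$ and $Y(nr)$. By reflection symmetry, the miss probability and expected score are functions $M(a_n,z_n)$ and $J(a_n,z_n)$.

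The function $M$ is smooth on $(0,1)\times[-1,1]$, and $J$ is smooth in the clipped level and $z$. They satisfy $M(a,0)=\bar a$ and $J(a,0)=\Phi_0+H(a)$. Direct integration gives
$$\mathbb Ez_0=\frac{e^{-r}(1-e^{-\rho})}\rho,\qquad\mathbb Ez_0^2=\frac2\rho+O(\rho^{-2}),\qquad\mathbb Ez_0^4=O(\rho^{-2}).$$
The last bound uses $\mathbb E\prod_{i=1}^4Y(s_i)=e^{-(s_2-s_1)-(s_4-s_3)}$ for ordered times.

**Step 2: The constant.** Put $D_*=F_-(u_\alpha)-F_+(u_\alpha)$. At $(\alpha,0)$, each endpoint moves with $z$ at rate $D_*/(2f(u_\alpha))$. The expected score under $F_+$ has derivative $-D_*/\alpha$ in each endpoint. Hence $J_z(\alpha,0)=-K$.

The central interval of a mixture minimizes the expected score under that mixture. This gives $(1+z)J_z(\alpha,z)=(1-z)J_z(\alpha,-z)$. Differentiating at zero yields $J_{zz}(\alpha,0)=K$.

**Step 3: The cross term.** Write $\varrho=\|x_0\|_2$. Let $g$ be Lipschitz with $g(\alpha)=0$, and put $G_n=g(a_n)m_n$. This variable is $\mathcal F_{n-1}$-measurable, and $|m_{n+1}-m_n|\le2r/\rho$. Telescoping into the past and conditioning give
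$$|\mathbb E[g(a_0)z_0]|\le\sum_{k\ge1}e^{-rk}\,\mathbb E|G_1-G_0|\le C\big(\gamma\rho^{-1/2}+\varrho/\rho\big).\tag{14}$$
Taylor's theorem gives
$$J(a,z)=\Phi_0+H(a)+J_z(a,0)z+\tfrac12Kz^2+O\big(|a-\alpha|z^2+|z|^3\big).$$
Apply (14) with $g=J_z(\cdot,0)+K$. Uniformly in $\gamma\le1$,
$$\Phi=\Phi_0+\mathbb EH(a_0)+K\frac{1-e^{-r}}\rho+O\big(\gamma\rho^{-1/2}+\varrho/\rho+\rho^{-3/2}\big).\tag{15}$$

**Step 4: No step size removes the window term.** Choose a smooth $p$ that equals $a-\alpha$ near $\alpha$ and has compact support in $(0,1)$. Then $|p'(s)-1|\le C(s-\alpha)^2$. Stationarity of $\int_\alpha^{a_n}p$ gives
$$\tfrac12\gamma v\le\mathbb E[p(a_0)(M(a_0,z_0)-\alpha)]+C\varrho^2.$$
On the support of $p$, we have $M(a,z)=a+M_z(a,0)z+O(z^2)$. By (14), the right side is at most $C(\varrho^2+\gamma\rho^{-1/2}+\varrho/\rho)$. For large $\rho$, this implies $\gamma\le C(\varrho^2+\varrho/\rho)$.

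Substitute this into (15) and use $\mathbb EH(a_0)\ge c\varrho^2$. For large $\rho$ and every $\gamma\in(0,1]$,
$$\Phi(\gamma,r,\rho)\ge\Phi_0+K\frac{1-e^{-r}}\rho-C\rho^{-3/2}.$$

**Step 5: Attainment.** For $a$ near $\alpha$, we have $\mathbb P(U_0<a)=\mathbb EM(a,z_0)=a+O(1/\rho)$. Thus $a^*=\alpha+O(1/\rho)$. By Theorem 2, $\Phi(\gamma,r,\rho)\to\mathbb EJ(a^*,z_0)$ as $\gamma\to0$. The Taylor expansion in Step 3 shows that this limit equals $\Phi_0+K(1-e^{-r})/\rho+O(\rho^{-3/2})$. ∎
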